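# Identification of operators with polygonal spreading support at the critical area

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operators with spreading function supported in a compact set $S$ can be recovered stably from their response to one input when $|S|<1$. Pfander and Walnut characterized the sets for which a periodically weighted delta train is such an input. At the critical area $|S|=1$, their condition forces $S$ to multi-tile the plane by a lattice. We allow arbitrary tempered distributions as inputs and settle the critical case for all polygons, convex or not, connected or not. A polygon of area one is identifiable if and only if it can be cut into finitely many polygons and reassembled, by translations, into the unit square. In that case the input can be chosen so that the response map is an isomorphism onto $L^2(\mathbb R)$. For sets with piecewise analytic boundary we prove the corresponding necessary condition.

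## I. Introduction

The area of the spreading support decides whether a time-varying channel can be measured with a single probing signal, except when that area equals one. This paper shows that, for polygons, the remaining case is decided by the lengths and directions of the edges.

### A. Bandlimited operators and their identification

Let $\pi(t,\nu)f(y)=e^{2\pi i\nu(y-t)}f(y-t)$, so that
$$\pi(t,\nu)\pi(s,\sigma)=e^{2\pi i\nu s}\pi(t+s,\nu+\sigma).\tag{1}$$
For compact $S\subset\mathbb R^2$, the operator Paley–Wiener space $OPW^2(S)$ consists of the operators $H=\int\eta(x)\pi(x)\,dx$ with spreading function $\eta\in L^2(S)$. One has $\|H\|_{HS}=\|\eta\|_2$. For $g\in\mathcal S'(\mathbb R)$, the response
$$Hg=\Phi_g\eta=\int\eta(x)\pi(x)g\,dx$$
is a tempered distribution.

**Definition 1.1.** The distribution $g$ *identifies* $OPW^2(S)$ if there are $c_1,c_2>0$ such that
$$c_1\|H\|_{HS}\le\|Hg\|_{L^2}\le c_2\|H\|_{HS},\qquad H\in OPW^2(S).\tag{2}$$
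If such a $g$ exists, we call $S$ *identifiable*.

### B. Relation to other work

The area criterion goes back to Kailath [9] and Bello [2]. Kozek and Pfander [10] proved it for rectangles. Pfander and Walnut [16] proved that compact sets of area less than one are identifiable and that open sets of area greater than one are not.

The closest earlier result is the characterization theorem of Pfander and Walnut [17]. It says that $\sum c_n\delta_{nT}$, with generic weights of period $L$, identifies $OPW^2(S)$ exactly when
$$\sum_{k,l}\chi_{S+(kLT,\,l/T)}\le1\quad\text{and}\quad\sum_{k,l}\chi_{S+(kT,\,l/(LT))}\le L\quad\text{a.e.}\tag{3}$$
When $|S|=1$, the second inequality must be an equality, so $S$ is a lattice multi-tile. The symplectic images of such sets, also treated in [17], and the unions of grid cells in [8] are again lattice multi-tiles. We know of no published construction at area one that goes beyond this arithmetic condition.

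Several of our methods come from the different problem of Riesz bases of exponentials. There, Debernardi and Lev [4] proved existence for centrally symmetric convex polygons. After the first counterexample of Kozma, Nitzan and Olevskii [12], Wan [18] and Ortega-Cerdà [15] excluded discs and triangles, and Chen and Zheng [3] settled planar convex bodies. Our necessity proof adapts the spectral representation of [15], the compactness argument of [18], and the comparison of traces in [3].

In the sufficiency proof, removing a multiplicity function layer by layer is in the spirit of Kozma and Nitzan [11]. Avdonin's theorem [1] is applied to cut-and-project sequences as in Grepstad and Lev [5], and lattice multi-tiles are recognized by their boundaries as in Lev and Liu [14].

## II. Main results

### A. Balanced sets

A *polygon* is a finite union of closed nondegenerate triangles. More generally, a nonempty compact set is *piecewise analytic* if it is the closure of its interior and its boundary consists of finitely many regular arcs, real-analytic up to their endpoints and meeting only at endpoints. We orient the boundary with the set on its left.

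**Definition 2.1.** A piecewise analytic set is *balanced* if its boundary can be cut into finitely many arcs that are matched in pairs, the two arcs of a pair being translates of each other with opposite orientations.

For a polygon, let $\ell_S(n)$ be the total length of the edges with outer unit normal $n$. Then $S$ is balanced exactly when $\ell_S(n)=\ell_S(-n)$ for all $n$.

### B. Necessary and sufficient conditions for polygons

**Theorem 2.2.** *For a polygon $S$ of area one, the following are equivalent.*

(i) *Some $g\in\mathcal S'(\mathbb R)$ identifies $OPW^2(S)$.*

(ii) *For some $g\in\mathcal S'(\mathbb R)$, the map $H\mapsto Hg$ is an isomorphism of $OPW^2(S)$ onto $L^2(\mathbb R)$.*

(iii) *$S$ is balanced.*

(iv) *$S$ can be cut into finitely many polygons that can be translated to tile the unit square.*

The equivalence of (iii) and (iv) is the theorem of Hadwiger and Glur [7]. Together with [16] and Theorem 2.6 below, Theorem 2.2 decides every polygon.

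**Corollary 2.3.** *A polygon $S$ is identifiable if and only if either $|S|<1$, or $|S|=1$ and $S$ is balanced.*

**Example 2.4.** (1) Let $\Delta$ have vertices $(0,0),(1,0),(0,1)$, and let $q=(q_1,q_2)$ with $q_1,q_2>2$. Then $\Delta\cup(q-\Delta)$ is always identifiable. It can satisfy (3) only if $q_1q_2\in\mathbb Q$, because equality in (3) requires the vertical edges, and the horizontal edges, to cancel modulo the lattice. The set $\Delta\cup(q+\Delta)$ is never identifiable.

(2) No symmetry is needed. For any triangle $\Delta$ and $0<\alpha<1$, a disjoint union of translates of $\Delta$, $-\alpha\Delta$ and $-(1-\alpha)\Delta$ of total area one is identifiable.

**Remark 2.5.** (1) By (ii), each orthonormal basis $(f_k)$ of $L^2(\mathbb R)$ gives a reconstruction formula $H=\sum_k\langle Hg,f_k\rangle H_k$, where $(H_k)$ is a Riesz basis of $OPW^2(S)$.

(2) Our identifier is a finite combination of time-frequency shifts of a delta train and of certain nonperiodic distributions. It need not be discretely supported, and we do not estimate $c_2/c_1$.

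### C. Sets with curved boundary

**Theorem 2.6.** *If a piecewise analytic set $S$ is identifiable, then $|S|\le1$. If in addition $|S|=1$, then $S$ is balanced.*

**Example 2.7.** No set of area one bounded by finitely many disjoint closed analytic curves is identifiable. Take a boundary curve enclosing the largest area. A boundary arc that is a translate of one of its arcs lies on a translate of the whole curve. By maximality, both curves have $S$ on their inner side, so their orientations agree.

## III. Proofs of Theorems

In Sections III.A–III.C, $S$ is a balanced polygon of area one and $\mathcal D$ is the set of its edge directions. We first turn the construction of $g$ into a finite elimination procedure. We then use a few small reserved sets of measurements to displace the edges until they cancel modulo a lattice.

### A. An elimination procedure

Statement (ii) is invariant under translations of $S$ by (1), and under rotations by the metaplectic representation [6, Ch. 9]. Rotate $S$ so that no edge is vertical, the leftmost and rightmost points are unique, and
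$$(\alpha_1-\alpha_2)/(\alpha_3-\alpha_4)\notin\mathbb Q\tag{4}$$
for any two different unordered pairs of distinct edge slopes. Each ratio is a nonconstant meromorphic function of the angle, so only countably many angles fail. Translate $S$ so that its extreme $t$-values are $0$ and $W$.

Fix two edge slopes $\alpha>\alpha'$ and put $\kappa=1/(\alpha-\alpha')$. Let $\Omega>0$ be small, as specified in Section III.C, and let $T=1/\Omega>W$. By excluding countably many $\Omega$, we assume that $e^{2\pi i\kappa\Omega^2}$ is transcendental and that no vector $(0,k\Omega)$, $k\ne0$, carries the line of an edge onto the line of an edge. Set
$$a=\kappa\Omega(1,\alpha),\quad b=\kappa\Omega(1,\alpha'),\quad \Lambda_j=2^{-j}\mathbb Za+3^{-j}\mathbb Zb,\quad G=\bigcup_{j\ge0}\Lambda_j .$$
The group $G$ is dense. Its vertical vectors are the integer multiples of $a-b=(0,\Omega)$, since $\mathbb Z[\frac12]\cap\mathbb Z[\frac13]=\mathbb Z$.

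We write $x=(t,\nu)$ and $z=(s,\sigma)$. Let $g_z=\pi(z)\sum_n\delta_{nT}$. Let $\mathcal G$ be the linear space of inputs $g_\mu=\int\mu(z)g_z\,dz$, where $\mu$ is a compactly supported distribution with bounded Fourier transform. By (1),
$$\Phi_{g_\mu}\eta=\Phi_{g_0}\Big(\sum_{j\ge0}\frac{(2\pi i)^j}{j!}(\nu^j\eta)*(s^j\mu)\Big).$$
Bernstein's inequality therefore shows that $\Phi_{g_\mu}$ is bounded on $L^2(S)$.

Let $X=\mathbb R\times(\mathbb R/\Omega\mathbb Z)$ and $X_T=X/\mathbb Z(T,0)$. The Zak transform $ZF(\tau,\xi)=\sum_nF(\tau+nT)e^{-2\pi inT\xi}$ identifies $L^2(\mathbb R)$, up to a constant, with $L^2$ of a fundamental domain of $X_T$. Poisson summation gives, for $0\le t<T$,
$$Z\Phi_{g_z}\eta(x+z)=\Omega e^{2\pi i\nu s}\sum_ke^{2\pi ik\Omega s}\eta(t,\nu+k\Omega).\tag{5}$$

**States and moves.** A *state* consists of a set $E\subset X_T$ and, for each $x\in X$, a space $N_x$ of sequences $(\eta(t,\nu+k\Omega))_k$ supported on the points of $S$ above $x$. Both are piecewise constant on finitely many polygons, and null sets are ignored. Put $m(x)=\dim N_x$, and let $\mathcal N\subset L^2(S)$ be the space with fibers $N_x$. Thus $m$ counts the remaining unknowns, and $E$ is the set of unused measurements.

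A state is *solvable* if $\chi_EZ\Phi_g:\mathcal N\to L^2(E)$ is invertible for some $g\in\mathcal G$. In the initial state, $\mathcal N=L^2(S)$ and $E=X_T$, and we write $m=m_S$. Solvability of this state gives (ii). The state with $m=0$ and $E=\emptyset$ is trivially solvable.

A *move* replaces $\mathcal N$ and $L^2(E)$ by the kernel and cokernel of an operator $\chi_EZ\Phi_g|_{\mathcal N}$, $g\in\mathcal G$, that has closed range.

**Lemma 3.1.** *If a move leads to a solvable state, then the state before the move is solvable.*

*Proof.* Let $A$ be the operator of the move, and let $A':\mathcal N\to L^2(E)$ come from an input solving the new state. Use the decompositions $(\ker A)^\perp\oplus\ker A$ and $\operatorname{ran}A\oplus(\operatorname{ran}A)^\perp$. The first diagonal block of $A+\epsilon A'$ is $A_{11}+O(\epsilon)$, and its Schur complement is $\epsilon A'_{22}+O(\epsilon^2)$. Both are invertible for small $\epsilon\ne0$. ∎

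**Stamps.** Given $z$, let $R=\{x:m(x)>0,\ x+z\in E\}$. Suppose that for every $x\in R$ the functional
$$v\mapsto\sum_kv_ke^{2\pi ik\Omega s}\tag{6}$$
is nonzero on $N_x$. Only finitely many spaces $N_x$ occur. So by (5), $g_z$ defines a move, with
$$m\mapsto m-\chi_R,\qquad E\mapsto E\setminus(R+z).$$
We call this move the *stamp* by $z$. It is *regular* if $z\in G$.

All our other moves will change $m$ only from $1$ to $0$. Hence, wherever $m(x)>0$, the space $N_x$ is the common kernel of the functionals (6) of the regular stamps that have acted at $x$.

**Lemma 3.2.** *Every $z\in G$ defines a stamp.*

*Proof.* All minors of $(e^{2\pi ik\Omega s})$, with $k\in\mathbb Z$ and $s\in\kappa\Omega\mathbb Z[\frac16]$, are nonzero. Indeed, each is a Laurent polynomial in a transcendental number $e^{2\pi i\kappa\Omega^2/6^j}$, and by the rearrangement inequality exactly one permutation contributes to the top degree. (Compare the monomial argument in [13].)

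Let $x\in R$. An earlier regular stamp at $x$ with the same $s$ would have been the same translation of $X$, and would have removed $x+z$ from $E$. So $s$ is new. As $m(x)>0$, the functional (6) is independent of the earlier ones. ∎

A region of $X$ is *simple* if $N_x=\mathbb Cv$ on it for one fixed $v\neq 0$. We then write $p(s)=\sum_kv_ke^{2\pi ik\Omega s}$. The *type* of a parallelogram is its pair of side directions. The next move cancels parallelograms of different shapes.

**Lemma 3.3.** *Let $P\subset X$ be a simple parallelogram and let $P'\subset E$ be a parallelogram of the same type. Assume that both have area $A<1/2$ and diameter less than $\Omega/10$. Suppose that, for all $z$ in a neighborhood of $\overline{P'-P}$, we have $p(s)\ne0$, and that $m(x)>0$ and $x+z\in E$ together imply $x\in P$ and $x+z\in P'$. Then deleting $P$ and $P'$ is a move.*

We use Avdonin's theorem [1], [5, Thm. 7.1] in the following form. A separated real sequence $\lambda_n=n/h+\delta_n$, with $\delta_n$ bounded, gives a Riesz basis $\{e^{2\pi i\lambda_n\nu}\}$ of $L^2(0,h)$ if, for some $c$ and $N$,
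$$\sup_k\Big|\frac1N\sum_{n=k+1}^{k+N}\delta_n-c\Big|<\frac1{4h}.$$

*Proof.* Let $\mu$ be supported near $P'-P$. Then $\chi_EZ\Phi_{g_\mu}$ annihilates the part of $\mathcal N$ outside $P$. By (5), it maps $u(x)v$, $u\in L^2(P)$, to
$$\Omega\,\chi_{P'}(y)\int\mu(z)p(s)e^{2\pi i\nu s}u(y-z)\,dz,\qquad (t,\nu)=y-z.$$
We must make this map invertible from $L^2(P)$ to $L^2(P')$. The factor $\Omega p(s)$ can be absorbed into $\mu$.

Change coordinates in $x$ and $y$ by affine maps with a common linear part of determinant one, so that $P=[0,w)\times[0,h)$ and $P'=[0,w')\times[0,h')$. This changes $\nu s$ by a symmetric bilinear form in $(x,z)$ and by affine terms. The resulting phase is a product of smooth unimodular functions of $x$, of $y=x+z$, and of $z$, so it too can be ignored.

For the pairs $(n,k)\in\mathbb Z^2$ with $-w<nw-kw'<w'$, put
$$s_{nk}=nw-kw',\qquad y_{nk}=\frac{nw+kw'}{2A},\qquad \lambda_{nk}=y_{nk}+s_{nk}.$$
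Take $\mu=\psi(s,\sigma)\sum_{n,k}\delta(s-s_{nk})e^{-2\pi i\sigma y_{nk}}$, where $\psi$ is a smooth cutoff equal to one near $P'-P$. The $y_{nk}$ have boundedly many points in each unit interval, so $\widehat\mu$ is bounded.

Each real $r$ can be written uniquely as $r=nw+t=kw'+\tau$ with $t\in[0,w)$ and $\tau\in[0,w')$. Our map is the composition of
$$u\mapsto F(r)=\int_0^hu(t,\nu)e^{2\pi i\nu\lambda_{nk}}d\nu
\qquad\text{and}\qquad
F\mapsto\sum_kF(kw'+\tau)e^{-2\pi i\xi y_{nk}}.$$

In the first map, fix $t$, so that $k=\lfloor(nw+t)/w'\rfloor$. With braces denoting fractional parts,
$$\lambda_{nk}=\frac nh+\frac{1-2A}{2A}\Big(t-w'\Big\{\frac{nw+t}{w'}\Big\}\Big).$$
The increments in $n$ are at least $1/(2h)$, and the block averages of the fractional parts converge uniformly. Avdonin's theorem thus gives a Riesz basis for each $t$.

The bounds are uniform in $t$. If $w/w'$ is rational, only finitely many sequences occur. Otherwise, by density of $\{nw/w'\}$, every finite section of the sequence for $t$ is a translate of a section of the sequence for $t=0$. So the first map is an isomorphism onto $L^2(\mathbb R)$.

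The same argument applies to $y_{nk}$ with $n=\lfloor(kw'+\tau)/w\rfloor$. It shows that the second map is an isomorphism onto $L^2(P')$. ∎

### B. Displacing and cancelling boundaries

A *chain* is a finite integer combination of oriented segments $[I]$ with directions in $\mathcal D$, up to subdivision and with reversal changing the sign. Its length, counted with multiplicity, is $\|\beta\|$. It is *balanced* if its signed length in each direction is zero. Write $\beta\equiv\beta'$ if the two chains have the same image in $\mathbb R^2/\Lambda_j$ for all large $j$. In particular, $[I+z]\equiv[I]$ for $z\in G$.

A *step function* is a compactly supported integer-valued function $f$ on $X$ that is constant on finitely many polygons with edge directions in $\mathcal D$. Its jumps form a chain $\partial f$. We have $\partial f\equiv0$ exactly when some $\Lambda_j$-periodization of $f$ is constant.

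In this section we consider states in which $E$ misses a $t$-interval of length $2W$. Cut $X_T$ in the middle of that interval, regard $E$ as a subset of $X$, and put
$$f=m-\chi_E.$$
From then on, stamps are taken as translations of $X$. A stamp that meets $E$ does not reach the cut. It changes $f$ by $\chi_{R+z}-\chi_R$, so a regular stamp preserves $\partial f$ modulo $\equiv$.

**Lemma 3.4.** *A state with $\int f=0$ and $\partial f\equiv0$ is solvable.*

*Proof.* Some $\Lambda_j$-periodization of $f$ vanishes. Stamp successively by all $z\in\Lambda_j$ for which $\{m>0\}+z$ meets $E$. There are finitely many modulo $(0,\Omega)$. Afterwards no coset of $\Lambda_j$ meets both $\{m>0\}$ and $E$. The periodization still vanishes, so $m=0$ and $E=\emptyset$. ∎

A *tool* is a convex polygon $V\subset E$ at $t$-distance more than $2W$ from the rest of $E$. A simple region $U$ is *compatible* with $V$ if $p(s)\ne0$ on $\overline V-\overline U$. We may then place $V$, or whatever remains of it, at any position where it meets $\{m>0\}$ only within $U$, and delete the overlap from both. This is a stamp, and it has no other effect.

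The next lemma shows that one small tool can displace a long edge.

**Lemma 3.5.** *Let $V$ be a tool of diameter at most $d$, and let $I$ be an oriented segment. In the rectangle with axis $I$ and half-width $2d$, suppose that $m=0$ to the right of $I$ and that the left half is simple and compatible with $V$. For every $u\in\mathbb R^2$, stamps acting only in this rectangle and in $V$ can change $\partial f$, modulo $\equiv$, by*
$$[I+u]-[I]+\beta,\qquad\|\beta\|\le Cd.$$
*Here $C$ is absolute, and what remains of $V$ is again a tool.*

*Proof.* If $|I|<10d$, do nothing. Otherwise, place $V$ across $I$ at distance $2d$ from its initial point. The remainder is convex and has a side $L$ parallel to $I$. This changes $\partial f$ by a chain of length $O(d)$.

Choose disjoint closed translates $I_1,\dots,I_n$ of $L$ in $I$ that avoid the first $5d$ and the last $2d$ of $I$ and leave length at most $8d$ uncovered. Since $G$ is dense, there are arbitrarily short vectors $\delta\in u+G$ pointing to the left of $I$.

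At the $k$th step, place the tool so that the original position of $L$ lies on $I_k+k\delta$. The earlier steps have removed a slab from the tool, so its present front side lies on the line of $I+\delta$. The overlap $R_k$ is the slice of the tool between this line and $I$.

For short $\delta$ the slices are disjoint, and
$$\|\partial\chi_{R_k}-[I_k]+[I_k+\delta]\|\to0\qquad(\delta\to0).$$
Inside the tool, the slices together form one slab of perimeter $O(d)$. Thus $\partial f$ changes by $\sum_k([I_k+\delta]-[I_k])$ plus a chain of length $O(d)$. Finally, $[I_k+\delta]\equiv[I_k+u]$. ∎

Two further lemmas remove the error $\beta$ exactly.

**Lemma 3.6.** *Let $\phi$ be a step function with $\int\phi=0$ and $\partial\phi\equiv\beta$, where $\beta$ is balanced and $\|\beta\|<\gamma$. For every sufficiently small $h>0$ there are at most $8\gamma/h$ parallelograms $R_i$, with side directions in $\mathcal D$ and side lengths at most $h$, and signs $\epsilon_i$, such that*
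$$\partial\phi\equiv\sum_i\epsilon_i\partial\chi_{R_i},$$
*and $\sum\epsilon_i|R_i|=0$ within each type.*

*Proof.* Use coordinates in the basis $a,b$, and call these directions horizontal and vertical. Then $G=\mathbb Z[\frac12]\times\mathbb Z[\frac13]$. Put $\delta=h^3$. We subtract signed parallelograms of thickness $O(\delta)$ from $\phi$ in three rounds. Their number will be bounded independently of $\delta$.

First, write the slanted part of $\beta$ as $\sum([I_i]-[I_i+v_i])$. Modulo $G$, we may take $|v_i|\le\delta$. Sweep $I_i$ horizontally and then vertically to $I_i+v_i$, and subtract the swept parallelograms with the appropriate signs. The remaining chain is horizontal and vertical, of length at most $2\gamma$.

Second, sweep each vertical segment to a nearby abscissa in $\mathbb Z[\frac12]$. The remaining chain has length at most $3\gamma$. For large $j$, all its vertical segments lie on one circle of $\mathbb R^2/\Lambda_j$. The periodization of the remaining function is therefore independent of the abscissa. So the chain is equivalent to a sum of horizontal segments with lengths in $\mathbb Z[\frac12]$, one for each height already present, of total Euclidean length at most $3\gamma$.

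Third, sweep these segments to nearby heights in $\mathbb Z[\frac13]$. The new vertical sides cancel modulo $G$. For large $j$, the periodization now jumps along at most one horizontal circle, so it is constant. We have obtained the required boundary relation, and the long sides have total length at most $7\gamma$.

It remains to balance the areas, which are $O(\delta)$. Two parallelograms with a common side in $G$, and with their opposite sides on one line, have equivalent boundaries. Adding the difference of two such parallelograms, with sides $O(\sqrt\delta)$, transfers the signed area of any slanted type to the rectangular type.

The signed area that remains is an integer multiple of the cell area of $\Lambda_j$ for all large $j$. This is because $\int\phi=0$ and $\phi-\sum\epsilon_i\chi_{R_i}$ has constant integer periodization. Arrange that many cells in full rows and one partial row. This gives at most two rectangles with sides $O(\sqrt\delta)$ and boundaries $\equiv0$, which we include with the opposite sign.

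Cutting the long parallelograms into pieces of length at most $h$ leaves at most $7\gamma/h+O(1)$ pieces. ∎

**Lemma 3.7.** *Let $Q$ be a parallelogram of area less than $1/2$ and diameter less than $\Omega/10$, and use coordinates in which it is the unit square. Suppose that eighteen tools are translates of $Q$, and that two disjoint $3\times3$ blocks are simple and compatible with them. Let $1/h\in\mathbb N$. Let $R_1,\dots,R_N$ be axis-parallel rectangles with sides at most $h/2$, where $Nh\le1/100$, and let $\sum\epsilon_i|R_i|=0$.*

*Then moves can delete both blocks and all eighteen tools, except for one $G$-translate of each $R_i$. This translate remains in $\{m=1\}$ if $\epsilon_i=1$, and in $E$ if $\epsilon_i=-1$.*

*Proof.* Call the remaining pieces of the blocks *islands* and those of the tools *holes*. Sixteen tools delete the outer squares of the blocks. Two unit islands and two unit holes remain. A hole that overlaps an island stays within its block.

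Given an island and a hole that are translates of one rectangle, a stamp can remove equal strips from their opposite ends. Four such stamps trim either one to any prescribed subrectangle, and the other to a translate of it. Trim one pair to horizontal $1\times h$ strips and the other to vertical $h\times1$ strips. Divide the strips into $h\times h$ cells.

A horizontal and a vertical strip can be placed so that they meet in just one prescribed cell of each. Cancel the vertical island against the horizontal hole in this way. In the horizontal island and the vertical hole, cancel all but $2N$ cells. Keep the surviving cells in the middle thirds, with gaps of two cells. Whenever an island cell now touches a hole cell, every other contact is avoided by a margin of at least $h$. So stamps and Lemma 3.3 apply to any island and any hole separately.

Use two pairs of cells for each $i$. If $\epsilon_i=1$, trim the first pair so that its island is a $G$-translate of $R_i$, which is possible because $G$ is dense. Trim the second pair to size $(|R_i|/h)\times h$. By Lemma 3.3, cancel the first hole against the second island. The desired island remains, together with a spare hole of height $h$. If $\epsilon_i=-1$, interchange islands and holes.

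The spare islands and spare holes have the same height and the same total width. Stamping one against another with their left ends aligned removes the narrower one. Repeating this removes them all. ∎

### C. Proof of Theorem 2.2

Clearly (ii) implies (i), and Theorem 2.6 shows that (i) implies (iii). We prove that (iii) implies (ii).

**Step 1: constants.** Let $B(t)$ be the length of the vertical section of $S$ at $t$. It is continuous, has integral one, and satisfies $|m_S(t,\nu)-TB(t)|\le C_S$. Let $\ell_0$ be the smallest nonzero value of $\ell_S$.

Choose $b_0>0$ so that the part of $\partial S$ over $\{B<b_0\}$ has length less than $\ell_0/20$. Choose $W'<W$ with $B<b_0/2$ on $[W',W]$. Since $\int_0^{W'}B<1$, we can divide $[0,W']$ into consecutive intervals $J_k$ of a small length $\theta$ with
$$(1+\theta)\,\theta\sum_k\max_{J_k}B<1.\tag{7}$$

We will fix $\Omega$ small in terms of these data. After that we let a parameter $\rho$ be small. Constants $c,C$ never depend on $\rho$.

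**Step 2: making the tools.** We produce one tool of diameter at most $\rho^2$. For each of the $\binom{|\mathcal D|}2$ types, we also produce eighteen tools of diameter at most $\rho$, each containing a disc of radius $c\rho$. Only regular stamps are used.

Choose $\theta_0<W/2$ so that, within $t$-distance $\theta_0$ of either extreme point, $S$ is a union of sectors with apex there. Consider
$$O_j^-=\{m_S\le j\}\cap\{t<\theta_0\}.$$
It contains $\{t<0\}$ and lies in $\{t\le C_j\Omega\}$, with $C_j$ independent of $\Omega$.

For $0<t<\theta_0$, the jumps of $m_S$ lie on the images of the bounding rays. Two rays with slopes $\alpha_1,\alpha_2$ cross at the times in $\Omega\mathbb Z/(\alpha_1-\alpha_2)$. By (4), at most one crossing occurs at each time. A rightmost point of $\overline{O_j^-}$ must be a crossing. It is therefore unique, and near it $O_j^-$ is a convex sector opening to the left. Likewise, $O_j^+=\{m_S\le j\}\cap\{t>W-\theta_0\}$ has a unique leftmost point and is a sector near it.

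Suppose that $m=(m_S-j)_+$. Stamp once on an untouched part of $X_T$. Then stamp to the right of this, so that the tips of the translates of $O_j^+$ and $O_{j+1}^-$ overlap slightly. The overlap is a small convex polygon, and within $t$-distance $3\theta_0/4$ it is all that remains of $E$. Since $G$ is dense, we can give it either of the required sizes.

Now $m=(m_S-j-2)_+$ for $t\ge C\Omega$, while $m\le m_S\le C'$ for $t\le C\Omega$. Here $C,C'$ depend only on $S$ and $j$. Another $C'$ stamps on untouched parts restore the form $m=(m_S-j')_+$. Repeat this round for each tool, keeping the small polygons at least $10W$ apart. Every stamp so far acts as $m\mapsto(m-1)_+$ outside a region $t\le C\Omega$.

To isolate the polygons, we add *covering stamps*. Cover the times at distance between $3\theta_0/4$ and $3W$ to the left of each polygon by translates of $(W-\theta_0/2,W-\theta_0/4)$, each meeting that range. Cover the corresponding times on the right by translates of $(\theta_0/4,\theta_0/2)$. Stamp by these translations. They miss the polygons. For small $\Omega$, $m$ stays positive over both intervals, so everything covered is deleted.

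The number $n_0$ of stamps in this step, and the length of the $t$-interval they occupy, are bounded in terms of $S$ alone. We take $\Omega$ so small that $m_S>n_0$ wherever $B\ge b_0/2$.

**Step 3: the sweep.** For $k=1,2,\dots$ in turn, perform $\max_{t\in J_k}m_S$ regular stamps. Each carries $J_k$ to a new interval, to the left of all those used earlier in this step, with a gap of at most $\theta^2$.

Inductively, $m$ already vanishes to the left of $J_k$. Each new interval is therefore untouched when it is used, and these stamps reduce $m$ to zero over $J_k$. By (7), for small $\Omega$ the whole sweep, with a margin $W$ on each side, fits into the part of $X_T$ not occupied in Step 2. We now fix $\Omega$.

**Step 4: most of the boundary is exposed during the sweep.** Let $z_1,\dots,z_n$ be the translations in Steps 2 and 3. Their number is bounded independently of $\rho$. Put
$$Y=\partial S+\mathbb Z(0,\Omega),\qquad \Sigma_j=\Big\{\sum_{i\le j}e_iz_i:e_i\in\{0,\pm1\}\Big\}+\mathbb Z(T,0).$$
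By induction, after $j$ stamps all jumps of $m$ and $\chi_E$ lie in $Y+\Sigma_j$. Let $Y'$ be the union of the sets $Y+\Sigma_{j-1}-z_j$ over the covering and sweep stamps. Boundedly many edges of $Y\cup Y'$ come within distance one of $S$, and only these concern us.

Each covering or sweep translation may vary in a disc whose radius is independent of $\rho$. Choose these translations successively in $G$, avoiding boundedly many thin strips, so that the edges of $Y'$ keep distance at least $c$ from the lines of parallel edges of $S$.

Mark the following points of $\partial S$:

- the vertices;
- the crossings with the lines of nonparallel edges of $Y\cup Y'$;
- the points $(t,\nu)$ with $p(\tau-t)=0$, where $\tau$ is the time of a fixed point in one of the tools, and $p$ is any polynomial of a simple region that can arise from $z_1,\dots,z_n$.

There are boundedly many such polynomials, of bounded degree, so there are boundedly many marked points. Remove their $\sqrt\rho$-neighborhoods from $\partial S\cap\{B\ge b_0\}$. Call the remaining components of length at least $\sqrt\rho$ *good*. For small $\rho$, the good segments omit less than $\ell_0/10$ of the length of $\partial S$.

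Let $r=\rho^{2/3}$, and let $U_I$ be the $r$-neighborhood of a good segment $I$. These neighborhoods are disjoint in $X$, meet no other edge of $Y$, and have distance greater than $r$ from $Y'$.

Now allow extra moves between the sweep stamps, provided they change $E$ only in the tools and $m$ only in the sets $U_I$. The effect of a stamp at $x$ and $x+z$ depends only on $m(x)$ and $\chi_E(x+z)$. Hence, by induction, after $j$ regular stamps the runs with and without extra moves agree outside the $r$-neighborhood of $Y+\Sigma_j$.

It follows that each $z_j$ either does nothing on $U_I$, or acts as $m\mapsto(m-1)_+$ on all of $U_I$. Which alternative holds does not depend on the extra moves.

Initially, $m$ equals some $k>n_0$ on the outer half of $U_I$ and $k+1$ on the inner half. Without extra moves it ends at zero. So there is a first moment of the sweep at which these values are $0$ and $1$. We say that $I$ is *exposed* at that moment. The inner half is then simple, and by the choice of marked points it is compatible with all tools. We make extra moves in $U_I$ only at this moment, so all exposure times are known in advance.

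**Step 5: the boundary after Step 2.** Cut $X_T$ at distance $2W$ to the left of the first tool, and let $f_0=m-\chi_E$ at the end of Step 2. Since $|S|=|X_T|=1$, we have $\int f_0=0$. Stamps only translate pieces of boundary, so $\partial f_0$ is balanced.

A stamp replaces $m$ and $\chi_E(\cdot+z)$ by the positive and negative parts of their difference. Thus it does not increase $\|\partial m\|+\|\partial\chi_E\|$, which initially equals the perimeter of $S$. Each good segment still occurs in $\partial m$ with coefficient one. Therefore
$$\Big\|\partial f_0-\sum_{I\text{ good}}[I]\Big\|\le\ell_0/10.\tag{8}$$

**Step 6: the extra moves.** Reserve an end piece of length $\sqrt\rho/2$ on every good segment, and call the rest *free*. The reserved pieces have room for any bounded number of disjoint operations of size $O(\rho)$. We specify three groups of moves, to be carried out at the relevant exposure times.

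(a) Trim the eighteen tools of each type to translates of a rhombus of that type with side $c\rho$. Four stamps suffice for each tool. To create a side with outer normal $n$, place the tool across a reserved piece with outer normal $-n$. Such a piece exists because $S$ is balanced.

(b) Take a good segment with the latest exposure time. Beside its reserved piece, in the inner half of its neighborhood, choose two $3\times3$ blocks for each type, all disjoint. Lemma 3.7 will be applied there, after (a) is complete. For now we record only the change in $f$ that would result from deleting the blocks and the rhombi entirely.

(c) Add the changes in (a) and (b) to $\partial f_0$, subtract the free segments, and call the result $\beta_1$. It consists of boundedly many segments, and (8) gives $\|\beta_1\|\le\ell_0/5$ for small $\rho$. In each oriented direction of $\mathcal D$, the free segments have total length at least $4\ell_0/5$. Together with $\beta_1$ they form a balanced chain.

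We can therefore cut the free segments into boundedly many pieces $I'$ and choose vectors $u_{I'}$ with
$$\beta_1+\sum_{I'}[I'+u_{I'}]=0.$$
To do so, first cancel $\beta_1$ with free pieces, and then pair off the remaining free pieces. Apply Lemma 3.5 to each $I'$ and $u_{I'}$, using the tool of diameter at most $\rho^2$.

Let $f^*$ be $f_0$ plus the changes recorded in (a), (b) and (c). Then $\int f^*=0$, and $\partial f^*$ is equivalent to a balanced chain of length at most $C\rho^2$.

Apply Lemma 3.6 to $-f^*$. For a small $h$ with $1/h\in\mathbb N$, it gives $N$ parallelograms with sides at most $c\rho h/2$, where $Nh\le C\rho$. For small $\rho$, those of each type satisfy the hypotheses of Lemma 3.7. Carry out (b) with these parallelograms. By Step 4, this choice does not affect the moves in (a) or (c).

The sweep stamps are regular, so at the end of the sweep
$$\int f=0,\qquad \partial f\equiv\partial f^*+\sum_i\epsilon_i\partial\chi_{R_i}\equiv0 .$$
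This state is solvable by Lemma 3.4. Only finitely many moves have been made, so the initial state is solvable by Lemma 3.1. ∎

### D. Proof of Theorem 2.6

The notation of this section is independent of Sections III.A–III.C. Let $g$ satisfy (2).

**Step 1: classes of arcs.** Cut the curved boundary arcs at their points of zero curvature or vertical tangent. Then cut them wherever the tangent is parallel to the tangent at an endpoint of one of the pieces. Any two curved pieces now have equal or nonoverlapping ranges of slopes. If translates of two pieces meet in an infinite set, then by analyticity they share a subarc, and hence coincide.

Group the curved pieces into classes of translates, and group the straight pieces by direction. Arcs of different classes meet in a finite set, however they are translated. Let $v_d$ be the sum of the oriented chords in the class $d$. If all $v_d$ vanish, then $S$ is balanced.

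Fix a unit vector $w_0$, let $w=\epsilon w_0$, and put
$$F^+=(S+w)\setminus S,\qquad F^-=S\setminus(S+w).$$
Assign each $x\in F^\pm$ to the class of an arc met by the segment $[x-w,x]$. This gives partitions $F^\pm=\bigcup_dF_d^\pm$ into sets of area $O(\epsilon)$. Computing the signed area swept by each arc gives
$$|F_d^+|-|F_d^-|=\epsilon\det(w_0,v_d)+o(\epsilon).\tag{9}$$
Also, for $d\ne d'$ and each fixed $u$,
$$|F_d^\pm\cap(F_{d'}^\mp-u)|=o(\epsilon).\tag{10}$$

**Step 2: a trace.** By (1), $\pi(w)\Phi_g\eta=\Phi_g(e_w\,\eta(\cdot-w))$, where $e_w$ is unimodular and tends to one locally uniformly as $w\to0$. Thus (2) holds on every translate of $S$, and $\Phi_g$ is bounded on $L^2$ of every compact set.

Let $\Phi_0$ be the response map of $\sum\delta_n$. It is unitary from $L^2(Q)$, $Q=[0,1]^2$, onto $L^2(\mathbb R)$. Choose $\psi\in C_c^\infty$ equal to one near $S\cup Q$, and regard its support as a subset of a large square torus $\mathbb T$. On $L^2(\mathbb T)$ define
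$$K=(\Phi_0\psi)^*\Phi_g\psi,\qquad A_w=\chi_QK\chi_{S+w}.$$
For small $w$,
$$c_1^2\chi_{S+w}\le A_w^*A_w\le c_2^2\chi_{S+w}.\tag{11}$$

The covariance of $\Phi_g$ and $\Phi_0$ shows that conjugation of $K$ by translations is norm continuous. By Fejér's theorem, $K$ is a norm limit of finite sums $\sum a_n\gamma_n$, where the $a_n$ are Fourier multipliers and the $\gamma_n$, $n\in\mathbb Z^2$, are the characters of $\mathbb T$. So $K$ lies in the $C^*$-algebra $\mathcal A$ generated by $L^\infty(\mathbb T)$ and the bounded Fourier multipliers.

Let $P_N$ project onto the characters indexed by $[-N,N]^2$. Along a free ultrafilter, put
$$\tau(A)=|\mathbb T|\lim\frac{\operatorname{tr}(P_NA)}{\operatorname{tr}P_N}.$$
Each generator satisfies $\|[P_N,A]\|_{HS}^2=o(N^2)$, so $\tau$ is a trace on $\mathcal A$. For functions, $\tau(\phi)=\int\phi$. Write $\|A\|_2=\tau(A^*A)^{1/2}$.

By (11), $A_w$ has the left inverse $B_w=(A_w^*A_w)^{-1}A_w^*\in\mathcal A$ on $L^2(S+w)$. The projection $A_wB_w\le\chi_Q$ has trace $|S|$. Hence $|S|\le1$.

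Assume from now on that $|S|=1$. Then $A_wB_w=\chi_Q$ modulo the ideal $\{A:\|A\|_2=0\}$, and we calculate modulo this ideal. Put $U=B_wA_0$ and $V=B_0A_w$. Then $VU=\chi_S$ and $UV=\chi_{S+w}$, and both operators fix the functions supported in $S\cap(S+w)$. Consequently,
$$\chi_{F^-}V\chi_{F^+}U\chi_{F^-}=\chi_{F^-},\qquad \chi_{F^+}U\chi_{F^-}V\chi_{F^+}=\chi_{F^+}.\tag{12}$$

**Step 3: different classes do not interact.** We claim that for $d\ne d'$,
$$\|\chi_{F_{d'}^+}U\chi_{F_d^-}\|_2^2+\|\chi_{F_{d'}^-}V\chi_{F_d^+}\|_2^2=o(\epsilon).\tag{13}$$
By (11), $U$ and $V$ are approximated in norm, uniformly in $w$, by fixed polynomials in $K,K^*,\chi_Q,\chi_S,\chi_{S+w}$. Since $\|\chi_{F^\pm_d}\|_2^2=O(\epsilon)$, it suffices to prove (13) with $U$ and $V$ replaced by a single product $\Pi$ of these operators.

Let $\mathcal K$ be the completion of the multipliers in the norm $|\mathbb T|^{-1/2}\|\cdot\|_2$. The map $a\phi\mapsto(x\mapsto\phi(x)a)$ identifies the $\|\cdot\|_2$-completion of $\mathcal A$ with $L^2(\mathbb T;\mathcal K)$. Let $\mathsf E$ be the spectral measure on $\mathbb T$ of the unitary representation $a\mapsto\gamma_na\gamma_n^*$ on $\mathcal K$. In this model:

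- right multiplication by $\phi$ acts in the fiber at $x$ as the scalar $\phi(x)$;
- left multiplication by $\phi$ acts as $\int\phi(x+u)\,d\mathsf E(u)$, which is immediate for characters and extends by bounded a.e. approximation;
- left multiplication by $K$ acts by a norm continuous family $K(x)$, since this holds for the sums $\sum a_n\gamma_n$.

For $P=S$ or $P=Q$, every sequence $x_k$ has a subsequence along which $\chi_P(x_k+u)$ converges for all $u$. To see this, we may assume that $x_k\to x$, that $(x_k-x)/|x_k-x|\to e$, and that $\det(e,x_k-x)$ has constant sign or vanishes. Convergence can then fail only if $x+u$ is an endpoint of a boundary arc, or a point of a curved arc with tangent $e$. A further subsequence deals with these finitely many points.

Along this subsequence, $\mathsf E(P-x_k)$ converges strongly. It follows that the $\mathcal K$-valued function $\Pi(x)$ takes its values in a compact set independent of $x$ and $w$.

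Choose a finite $\delta$-net $\{\xi_i\}$ of that set, and let $\omega=\sum_i\langle\mathsf E(\cdot)\xi_i,\xi_i\rangle$, a finite measure. For $F=F_d^\pm$ and $F'=F_{d'}^\mp$,
$$\|\chi_{F'}\Pi\chi_F\|_2^2=\int_F\|\mathsf E(F'-x)\Pi(x)\|^2dx\le2\delta^2|F|+2\int|F\cap(F'-u)|\,d\omega(u).$$
The last integral is $o(\epsilon)$ by (10) and dominated convergence. As $\delta$ is arbitrary, (13) follows.

**Step 4: comparison of areas.** Compress the identities (12) to $F_d^-$ and $F_d^+$, and take traces. By (13) and the Cauchy–Schwarz inequality, the terms involving another class are $o(\epsilon)$. Hence
$$|F_d^-|=\tau(\chi_{F_d^-}V\chi_{F_d^+}U)+o(\epsilon),\qquad |F_d^+|=\tau(\chi_{F_d^+}U\chi_{F_d^-}V)+o(\epsilon).$$
The two traces are equal. By (9), $\det(w_0,v_d)=0$. Since $w_0$ is arbitrary, every $v_d$ vanishes, and $S$ is balanced. ∎

## IV. Conclusion

Identifiability of a polygonal spreading support is decided by a finite test. Either its area is less than one, or its area equals one and edges with opposite normals have equal total length. At area one, the lattice condition required by periodic delta trains is thus a restriction of those inputs, whereas the balance of the edges is necessary for every input.

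Three questions remain open here. We have not shown that every balanced set of area one with curved boundary is identifiable. We do not know whether the identifier of a balanced polygon can always be a weighted delta train. Finally, the proof gives no useful bound on the condition number.
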